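# Logarithmic Velocity String Stability of Funnel-Controlled Platoons under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the input-constrained funnel controller of Trakas, Bechlioulis and Berger for heterogeneous platoons with bounded disturbances. We assume uniform parameter bounds, positive braking and propulsion margins, and initial errors uniformly inside the funnels. We prove global existence and collision avoidance under a weaker time-headway condition that does not involve the propulsion limits. In one of their examples, the required headway drops from 385.7 s to 0.9 s. Under the same conditions, the velocity of follower $i$ leaves the range set by the leader and the initial data by an offset that grows at most like $\sqrt i$ and then like $\ln i$. Its gap is $O(\ln^2 i)$. The previous bounds were linear in $i$. For identical vehicles on a flat road, we construct admissible disturbances which show that the gap bound has the exact order. Under the original headway condition, so does the velocity bound, jointly in platoon length and funnel width, until it reaches the size of the speed range. For these platoons, no velocity bound that is uniform in the length improves on the interval between zero and the speed limit.

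**Index Terms.** Decentralized control, funnel control, input constraints, string stability, vehicle platoons.

## I. Introduction

Every vehicle in a platoon is exposed to its own disturbances and passes their effect to the vehicles behind it. A bound for one link therefore says little about the rear of a long platoon. String stability concerns this accumulation [2]. When the vehicles do not communicate and their forces are limited, it has to be established together with collision avoidance.

Several approaches address parts of this problem. Disturbances on all vehicles are treated in [3] for a delay-based spacing policy and in [4] for linear time-headway controllers. The nonlinear controller in [5] combines speed and acceleration bounds with $L^p$ string stability. The design in [6] uses a quadratic braking margin to keep double-integrator platoons safe during merging. The funnel controller in [7] gives $\|v_i\|_\infty\le C_1+C_2\|v_0\|_\infty$ with constants independent of the length, but it does not account for input constraints.

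The closest work is [1]. Its controller respects individual force limits, avoids collisions, and keeps each follower within a fixed offset of its predecessor's velocity range. Two issues remain. First, the required time headway is inversely proportional to the propulsion margin and can be several minutes. Second, the offsets add up linearly along the platoon. Remark 11 of [1] observes that the spacing constraint admits deviations of order $\sqrt N$ over a range of lengths $N$, and leaves open whether the closed-loop dynamics yield a uniform bound.

Our answer rests on the strict convexity of the spacing policy $h$. In the classical continuum description of traffic [8], a spacing constraint becomes a Hamilton–Jacobi equation $\partial_n x+h(\partial_t x)+w=0$, where $n$ is the vehicle index and $w$ is bounded. Khanin, Khmelev and Sobolevskii [9] proved sharp polylogarithmic bounds on the velocities of minimizers for power-law Hamiltonians with a bounded potential of bounded gradient. We take from them the idea that a fixed gain in velocity costs a fixed factor in scale. Their theorems do not apply here: the platoon is discrete, it contains a braking term, and a lower bound must be realized by the closed loop. Our proofs also use a maximum principle of the kind known for follow-the-leader models [10], and a discrete version of Bernstein's method for gradient estimates.

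The controller of [1] is left unchanged. Our contributions are the following.

- **(C1)** Under Assumptions 1–3 below, we prove safety and uniform boundedness with a headway threshold that does not involve the propulsion limits. No dwell time at standstill is assumed, and the braking distance no longer enters the offset of each link.
- **(C2)** Under the same assumptions, we replace linear accumulation by an explicit offset of order $\ln i$ and a gap bound of order $\ln^2 i$.
- **(C3)** For identical vehicles on a flat road, we prove closed-loop lower bounds. They match the gap bound, and they match the velocity bound under the headway condition of [1]. They also answer the question of uniformity in the negative.

### A. Nomenclature

We write $r_+=\max\{r,0\}$, and $\operatorname{sat}_a^b$ for the projection onto $[a,b]$. The relation $F\asymp G$ means that $F/G$ lies between two positive constants. All quantities are in SI units.

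### B. Vehicle dynamics

A leader with position $x_0$ and velocity $v_0=\dot x_0$ is followed by $N$ vehicles with

$$\dot x_i=v_i,\qquad m_i\dot v_i=\varphi_i:=u_i-f_i(t,x_i,v_i)+d_i(t),\tag{1}$$

$$f_i(t,x,v)=m_ig\sin\theta_i(x)+\operatorname{erf}(\kappa v)\big(c_{\rho,i}(t,x)v^2+m_igC_{i,r}\big),\qquad\kappa>0.$$

The gap of vehicle $i$ is $q_i=x_{i-1}-x_i$. Its input is confined to $[\underline u_i,\bar u_i]=[-c_{d,i}m_ig,\ c_{a,i}m_ig]$.

**Assumption 1.** The velocity $v_0$ has Lipschitz constant $\bar a_0$ and takes values in $[0,\bar v_0]$.

**Assumption 2.** With constants independent of $i$ and $N$,

$$0<\underline m\le m_i\le\bar m,\quad 0\le c_{\rho,i}\le\bar c_\rho,\quad 0\le C_{i,r}\le\bar C_r,\quad|\theta_i|\le\bar\theta<\tfrac\pi2,\quad|d_i|\le\bar d,$$

$$0<\underline c_d\le c_{d,i}\le\bar c_d,\qquad 0<\underline c_a\le c_{a,i}\le\bar c_a.$$

The functions $d_i$ and $c_{\rho,i}$ are measurable in $t$. The functions $\theta_i$ and $c_{\rho,i}$ are locally Lipschitz in $x$, uniformly on compact time intervals.

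### C. Control objectives

As in [1], the aims are (O1) positive gaps, (O2) admissible inputs, (O3) string stability and (O4) the use of local measurements only. We measure (O3) over the whole platoon. Given an interval $[\underline v,\bar v]$ determined by the leader and the initial data, we seek the smallest order of an offset $\Theta_i$ such that

$$\underline v-\Theta_i\le v_i(t)\le\bar v+\Theta_i.\tag{2}$$

### D. Organization of the paper

Section II recalls the controller, Section III states the results, and Section IV evaluates the conditions on two examples. Section V concludes. The proofs are in the appendices.

## II. Decentralized Control Design

### A. Low-level standstill mechanism

Backward motion is prevented by replacing the velocity equation in (1) with

$$m_i\dot v_i=\varphi_i\ \text{ if }v_i>0,\qquad m_i\dot v_i=(\varphi_i)_+\ \text{ if }v_i=0.\tag{3}$$

A solution is locally absolutely continuous, has $v_i\ge0$, and satisfies the equations almost everywhere. Every solution that obeys the drive and hold guards of [1] satisfies (3). We do not restrict the number of switches.

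### B. Braking distance

Put $\varpi=\sin\bar\theta+\bar d/(\underline mg)$ and $\delta=g(\underline c_d-\varpi)$. The braking term is

$$d_{b,i}=\sigma\Big(\frac{v_i^2-v_{i-1}^2}{2\delta}\Big),$$

where $\sigma\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$ and satisfies $0\le\sigma'\le1$.

### C. High-level control design

For $\lambda,\mu,v_{\max},\gamma,k_i,\ell_i,P_i^0>0$, let

$$h(v)=\lambda v+\frac{\mu v^2}{v_{\max}-v},\qquad U(\varrho)=\frac{1}{4\varrho(1-\varrho)}\ln\frac{\varrho}{1-\varrho}.$$

The function $U:(0,1)\to\mathbb R$ is an increasing diffeomorphism with $U(1/2)=0$. The controller is

$$\boxed{\begin{aligned}z_i&=q_i-h(v_i)-d_{b,i},\qquad\varrho_i=z_i/P_i,\\u_{d_i}&=k_iU(\varrho_i),\qquad u_i=\operatorname{sat}_{\underline u_i}^{\bar u_i}(u_{d_i}),\\\dot P_i&=-\ell_i(P_i-P_i^0)+\frac{\gamma\,(u_{d_i}-\bar u_i)_+}{2\varrho_i},\qquad P_i(0)=P_i^0.\end{aligned}}\tag{4}$$

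This is the controller of [1] in the variables $z_i=\psi^d_{f,i}-e_i$, $P_i=\psi^d_{f,i}-\psi^a_i$ and $\varrho_i=(1-\xi_i)/2$. Thus $P_i$ is the funnel width. Objectives (O2) and (O4) hold by construction.

## III. Stability Analysis

We use the constants

$$\underline\alpha=g(\underline c_a-\sin\bar\theta-\bar C_r)-\frac{\bar d+\bar c_\rho v_{\max}^2}{\underline m},\qquad\beta_+=v_{\max}\Big(1+\frac{\max\{\bar a_0,\,g(\bar c_a+\varpi)\}}{\delta}\Big),$$

$$\bar b=\max\Big\{\bar a_0,\ g(\bar c_d+\bar C_r+\sin\bar\theta)+\frac{\bar d+\bar c_\rho v_{\max}^2}{\underline m}\Big\}\ge\delta,$$

$$v_\sigma=\max_{0\le v'\le v\le v_{\max}}\Big(1-\sigma'\Big(\frac{v^2-v'^2}{2\delta}\Big)\Big)(v-v')\le v_{\max}.$$

**Assumption 3.**

- **(A1)** *(Actuator authority)* $\delta>0$, $\underline\alpha>0$ and $\bar v_0<v_{\max}$.
- **(A2)** *(Time headway)* $\lambda\ge\lambda_*:=v_{\max}(\bar b-\delta)/\delta^2+v_\sigma/\delta$.
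- **(A3)** *(Uniformity)* $0\le v_i(0)<v_{\max}$. The numbers $k_i,\ell_i,P_i^0$ lie in a fixed compact subset of $(0,\infty)$, and $\varrho_i(0)$ lies in a fixed compact subset of $(0,1)$.

**Remark 1** (Relation to earlier conditions). Conditions (P1)–(P6) of [1] imply Assumption 3, where (P6) is read as a bound on each parameter, as in the proof given there. Their headway condition (P3) is

$$\lambda>\frac{v_{\max}(1+\bar b/\delta)}{\underline\alpha},$$

and their (P1) gives $\underline\alpha\le\delta$ and $g(\bar c_a+\varpi)\le\bar b$. Since $\lambda_*\le v_{\max}\bar b/\delta^2$, (A2) follows. So do the inequalities

$$\lambda\delta\ge v_{\max},\qquad\lambda\underline\alpha>\beta_+.\tag{5}$$

We assume (5) only where stated.

Given a solution, let $W_i=\sup_tP_i(t)$, let $W\ge\max_iW_i$, and set

$$\bar W=W+\frac{(v_{\max}-\lambda\delta)_+^2}{2\delta},\qquad n_*=\max\Big\{1,\ \frac{v_{\max}(\lambda+\mu)^2}{2\mu\bar W}\Big\}.$$

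Also let $v_i^-(t)=\min\{v_i(0),\min_{[0,t]}v_{i-1}\}$ and $v_i^+(t)=\max_{[0,t]}v_{i-1}$.

**Theorem 1.** *Under Assumptions 1–3, the closed loop (1), (3), (4) has a unique maximal solution. It has the following properties.*

*(i) Global existence: it is defined for all $t\ge0$.*

*(ii) Collision avoidance and speed limitation: $q_i>h(v_i)+d_{b,i}\ge0$ and $0\le v_i<v_{\max}$.*

*(iii) Boundedness: $P_i$ and $u_{d_i}$ are bounded independently of $i$, $N$, the leader motion and the disturbances. If $\lambda\underline\alpha>\beta_+$ and $u_{d_i}(0)<\bar u_i$, then $P_i\equiv P_i^0$.*

*(iv) Link-wise bound: for all $t\ge0$,*

$$h(v_i^-(t))-W_i\le h(v_i(t))<q_i(t)\le\max\{q_i(0),\ h(v_i^+(t))+W_i\}.$$

*(v) Platoon-wide bound: let $0\le\underline v\le\bar v<v_{\max}$ satisfy $v_0([0,T])\subseteq[\underline v,\bar v]$, and let $v_j(0)\ge\underline v$ and $q_j(0)\le h(\bar v)$ for $j=1,\dots,N$. Then (2) holds on $[0,T]$ with*

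$$\Theta_i=\min\Big\{\frac{iW}{\lambda},\ \ \frac{24\,\bar W\sqrt{n_*}}{\lambda}\operatorname{arsinh}\sqrt{\frac{i}{n_*}}\Big\}.\tag{6}$$

*Moreover, with $L=4n_*\bar W$,*

$$\sqrt{q_i(t)+L}\le\sqrt{h(\bar v)+L}+4\sqrt{\bar W}\,\lceil\log_2(i+1)\rceil,\qquad t\in[0,T].\tag{7}$$

*Proof.* Safety requires only a braking estimate. The funnel width is bounded because a phase of strong acceleration cannot last long. For (v), we remove the spacing errors in blocks of doubling length and show that each block adds a bounded amount to the offset. The details are in Appendix I. ∎

**Remark 2** (Comparison of the offsets). The offset in [1] is $i\big(W+v_{\max}^2/(2\delta)\big)/\lambda$. The lower bound in (iv) is the one in [1]. The upper bound implies the one there, because $q_i(0)<h(v_i(0))+v_i(0)^2/(2\delta)+W_i$. The braking distance now enters only once, through the initial gaps. The second term in (6) is of order $\bar W\sqrt i$ for $i\le n_*$ and grows like $\ln i$ afterwards.

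We next show that this growth occurs. Consider identical followers on a flat road with a constant drag coefficient, so that $f_i=f(v)$, $k_i=k$ and $P_i^0=W$. Put

$$R(u)=U^{-1}(u/k),\qquad H(v)=h(v)+W\,R(f(v)).$$

Let $v_0\equiv v_*\in(0,\bar v_0]$, and start at the undisturbed equilibrium $v_i(0)=v_*$, $q_i(0)=H(v_*)$.

**Theorem 2.** *In this setting, let Assumptions 1–3 hold with $\bar d>0$, and fix $W_0>0$. There is $c>0$, independent of $N$ and of $W\in(0,W_0]$, such that each of the following occurs at some time $T$, under smooth disturbances with $|d_i|\le\bar d$ and without any saturation.*

*(i) For every $N$ and either sign,*

$$\pm(v_N(T)-v_*)\ge c\min\{1,\sqrt W\operatorname{arsinh}\sqrt{NW}\}.$$

*(ii) For all sufficiently large $N$,*

$$q_N(T)\ge cW\ln^2N,\qquad v_{\max}-v_N(T)\le\frac1{cW\ln^2N}.$$

*(iii) For any given $v_-\in(0,v_*)$ and all sufficiently large $N$, $v_N(T)<v_-$.*

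*Proof.* We prescribe trajectories made of nested travelling waves and recover the disturbances from (1). See Appendix II. ∎

**Corollary 1.** *In the setting of Theorem 2, take suprema over all times and all disturbances with $|d_i|\le\bar d$. For fixed $W$, $\sup q_N\asymp\ln^2N$ as $N\to\infty$. If (5) holds, then uniformly in $N\ge1$ and $W\in(0,W_0]$,*

$$\sup|v_N-v_*|\asymp\min\{1,\ \sqrt W\operatorname{arsinh}\sqrt{NW}\}.$$

*Proof.* The lower bounds are in Theorem 2. For the upper bounds, apply Theorem 1(v) with $\underline v=v_*$ and $\bar v=h^{-1}(H(v_*))\le v_*+W/\lambda$. The gap bound follows from (7) and Theorem 1(iii). Under (5), the widths stay equal to $W$, because $u_{d_i}(0)=f(v_*)<\bar u_i$. Hence $\bar W=W$ and $n_*\asymp1/W$, and the velocity bound follows from (6) and $0\le v_N<v_{\max}$. ∎

**Remark 3** (Scope). By Theorem 2(ii) and (iii), $[0,v_{\max}]$ is the smallest closed interval that contains the velocities for all $N$, however small $\bar d>0$ is. On the other hand, under (5) a fixed deviation requires a platoon whose length is exponential in $1/\sqrt W$ as $W\to0$. The constant 24 is not optimized, and the second term in (6) is the smaller one only for long platoons. If $\lambda\delta<v_{\max}$, then $\bar W$ does not vanish with $W$, and we do not claim that the dependence on $W$ is sharp.

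## IV. Numerical Examples

We evaluate the conditions for Cases 1 and 2 of [1]; no simulation is involved. Both cases use $\sigma'(r)=1-\mathrm e^{-ar}$ for $r>0$, with $a=50$. Since $(v-v')^2\le v^2-v'^2$,

$$v_\sigma\le\max_{r\ge0}\mathrm e^{-ar}\sqrt{2\delta r}=\sqrt{\delta/(\mathrm ea)}.$$

| | $v_{\max}$ | $\delta$ | $\bar b$ | $\underline\alpha$ | Threshold in [1] | $\lambda_*$ | $\lambda$ used in [1] |
|---|---|---|---|---|---|---|---|
| Case 1 | 10 | 7.616 | 8.214 | 4.539 | 4.579 s | < 0.14 s | 5 s |
| Case 2 | 26 | 8.945 | 11.617 | 0.155 | 385.7 s | < 0.90 s | 1.1 s |

Case 2 was supported only by simulation in [1]. It satisfies Assumption 3, so Theorem 1 applies to it for every platoon length. In Case 1, assertion (iv) removes $v_{\max}^2/(2\delta\lambda)\approx1.31$ m/s from the offset of each link.

## V. Conclusion

With positive actuator margins and uniform parameters, the controller of [1] is safe under a headway condition determined by braking alone, and its velocity offsets accumulate at most logarithmically. For identical vehicles on a flat road, the worst-case gap has order $\ln^2N$. Under (5), the order of the worst-case velocity deviation is determined as well. The sharp dependence on the funnel width for $\lambda<v_{\max}/\delta$ remains open.

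## Appendix I. Proof of Theorem 1

We often use the following fact. If an absolutely continuous function has nonpositive derivative almost everywhere on the set where it exceeds a level, then it never exceeds the larger of that level and its initial value.

*Step 1: Local existence and uniqueness.* The function $\varphi_i$ and the right-hand side of the equation for $P_i$ are measurable in $t$, locally bounded, and locally Lipschitz in the state on the open set where $v_i<v_{\max}$ and $0<z_i<P_i$ for all $i$. By Skorokhod's reflection lemma [11], (3) is equivalent to

$$v_i=\Gamma\Big(v_i(0)+\frac1{m_i}\int_0^{\cdot}\varphi_i\Big),\qquad\Gamma(y)(t)=y(t)+\max_{s\le t}(-y(s))_+.$$

The map $\Gamma$ is 2-Lipschitz in the supremum norm. Picard iteration therefore gives a unique maximal solution. If its existence interval is bounded, then it leaves every compact subset of that open set.

Along this solution, $P_i\ge P_i^0$ and $0\le v_i<v_{\max}$. Every vehicle, including the leader, has acceleration between $-\bar b$ and $\max\{\bar a_0,g(\bar c_a+\varpi)\}$. With $\sigma'$ evaluated at $(v_i^2-v_{i-1}^2)/(2\delta)$,

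$$\dot z_i=v_{i-1}-v_i-\Big(h'(v_i)+\frac{\sigma'v_i}{\delta}\Big)\dot v_i+\frac{\sigma'v_{i-1}\dot v_{i-1}}{\delta}.\tag{8}$$

Define $\varrho^-<\tfrac12<\varrho^\circ<\varrho^+$ by

$$k_iU(\varrho^-)=\underline u_i,\qquad k_iU(\varrho^\circ)=\bar u_i-m_i\underline\alpha/2,\qquad k_iU(\varrho^+)=\bar u_i.$$

By compactness, $\varrho^-$, $\varrho^+-\varrho^\circ$ and $1-\varrho^+$ are bounded away from zero uniformly in $i$ and $N$.

*Step 2: Braking saturation.* Suppose $\varrho_i<\varrho^-$. Then $\dot P_i\le0$. Where $v_i>0$, we have $\dot v_i\le-\delta$, and (8) and (A2) give

$$\dot z_i\ge\lambda\delta-(1-\sigma')(v_i-v_{i-1})-\sigma'v_{i-1}\frac{\bar b-\delta}{\delta}\ge0.$$

Almost everywhere on $\{v_i=0\}$, we have $\dot v_i=0$ and $\sigma'=0$, so $\dot z_i=v_{i-1}\ge0$. Thus $\dot\varrho_i\ge0$ in both cases, and $\varrho_i\ge\min\{\varrho_i(0),\varrho^-\}$ at all times.

*Step 3: Propulsion saturation and assertions (i)–(iii).* If $\varrho_i\ge\varrho^\circ$, then $\dot v_i\ge\underline\alpha/2$, and (8) gives

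$$\dot z_i\le\beta_+-\lambda\dot v_i\le\beta_+.\tag{9}$$

An interval on which $\varrho_i\ge\varrho^\circ$ therefore has length at most $2v_{\max}/\underline\alpha$. On it, $z_i$ increases by at most $Z:=2v_{\max}\beta_+/\underline\alpha$. We claim that

$$P_i\le P^*:=\max\Big\{\frac{Z}{\varrho^+-\varrho^\circ},\ 2(P_i^0+Z)\Big\}.$$

Otherwise, the $C^1$ function $P_i$ reaches some $P>P^*$ for the first time at $t$. Then $\dot P_i(t)\ge0$, which by (4) forces $\varrho_i(t)>\varrho^+$. Let $s<t$ be the last time with $\varrho_i(s)\le\varrho^\circ$, or $s=0$ if there is none. Then

$$\varrho^+P<z_i(t)\le z_i(s)+Z\le\max\{\varrho^\circ P,\ P_i^0\}+Z.$$

Since $\varrho^+>1/2$, this contradicts $P>P^*$.

Where $\varrho_i>\varrho^+$, we now have

$$P_i\dot\varrho_i=\dot z_i-\varrho_i\dot P_i\le\beta_++\ell_iP^*-\tfrac\gamma2(u_{d_i}-\bar u_i).$$

Hence $u_{d_i}\le\max\{u_{d_i}(0),\ \bar u_i+2(\beta_++\ell_iP^*)/\gamma\}$. Together with Step 2, this keeps $\varrho_i$ in a fixed compact subset of $(0,1)$. Moreover, $h(v_i)<q_i\le q_i(0)+v_{\max}t$ keeps $v_i$ away from $v_{\max}$ on bounded intervals. This proves (i), (ii) and the bounds in (iii).

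Finally, let $\lambda\underline\alpha>\beta_+$ and $\varrho_i(0)<\varrho^+$. Until $\varrho_i$ reaches $\varrho^+$, we have $P_i=P_i^0$. For $\varrho_i$ in a fixed left neighbourhood of $\varrho^+$, we have $\lambda\dot v_i>\beta_+$, so $\dot z_i<0$ by (9). Hence $\varrho^+$ is never reached.

*Step 4: Assertion (iv).* We use $0<z_i<W_i$, $\dot q_i=v_{i-1}-v_i$, and the fact that $d_{b,i}=0$ whenever $v_i\le v_{i-1}$. Fix $t$ and work on $[0,t]$.

If $\dot q_i\ge0$, then $q_i<h(v_i)+W_i\le h(v_i^+(t))+W_i$. This gives the upper bound.

If $q_i<h(v_i^-(t))$, then $v_i<v_i^-(t)\le v_{i-1}$, so $\dot q_i>0$. Since $q_i(0)>h(v_i(0))$, it follows that $q_i\ge h(v_i^-(t))$. Now either $v_i\ge v_i^-(t)$, or $d_{b,i}=0$ and $h(v_i)>q_i-W_i$. This gives the lower bound.

Under the hypotheses of (v), induction yields $h(\underline v)-iW\le h(v_i)\le h(\bar v)+iW$. Since $h'\ge\lambda$, this proves (2) with the first term of (6).

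*Step 5: Reference platoons.* From now on, $t\in[0,T]$. Define

$$B(v)=\int_0^v\min\{s/\delta,\lambda\}\,ds,\qquad S(v,v')=\sigma(B(v)-B(v')).$$

Then $0\le S(v,v')\le\lambda(v-v')_+$. Also,

$$0\le d_{b,l}-S(v_l,v_{l-1})\le\int_0^{v_{\max}}(s/\delta-\lambda)_+\,ds=\bar W-W.$$

The solution therefore satisfies

$$q_l=h(v_l)+S(v_l,v_{l-1})+w_l(t),\qquad0\le w_l\le\bar W.$$

*Reference platoon $j$* is obtained by removing $w_l$ for $l>j$. Denote its positions, velocities and gaps by $X_l$, $V_l$ and $Q_l$. We set $X_l=x_l$ for $l\le j$, and

$$Q_l=h(V_l)+S(V_l,V_{l-1}),\qquad X_l(0)=x_l(0),\qquad l>j.\tag{10}$$

The map $v\mapsto h(v)+S(v,v')$ takes $[0,v_{\max})$ onto $[0,\infty)$ with slope at least $\lambda$. Thus (10) determines $V_l$ as a continuous function of $(Q_l,V_{l-1})$ that is Lipschitz in $Q_l$ and vanishes at $Q_l=0$. So $\dot Q_l=V_{l-1}-V_l$ has a unique nonnegative $C^1$ solution.

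Put $G_l=h^{-1}(Q_l)$. For $l>j$, at each time

$$\text{either}\quad V_l=G_l\le V_{l-1}\quad\text{or}\quad V_{l-1}<V_l\le G_l.\tag{11}$$

Below, $[M_-,M_+]$ is any interval that contains $[\underline v,\bar v]$ and has $M_+<v_{\max}$. By hypothesis, $G_l(0)\in[\underline v,\bar v]$.

**Lemma 1.** *If $l>j$ and $V_{l-1}$ stays in $[M_-,M_+]$, then so do $G_l$ and $V_l$.*

*Proof.* By (11), $G_l>M_+$ implies $\dot Q_l<0$, and $G_l<M_-$ implies $\dot Q_l>0$. Also, $V_l$ lies between $G_l$ and $V_{l-1}$. ∎

In the next two lemmas, hats refer to a reference platoon $j'<j$.

**Lemma 2.** *If $E\ge(j-j')\bar W$, then $0\le\hat X_l-X_l\le E$ and $|h(\hat V_l)-h(V_l)|\le E$ for all $l$.*

*Proof.* Put $r_l=\hat X_l-X_l$ and $\Delta_l=B(\hat V_l)-B(V_l)$. Both vanish for $l\le j'$. For $l>j'$, subtract the two gap equations and apply the mean value theorem to $\sigma$. For some $\vartheta=\vartheta_l(t)\in[0,1]$,

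$$r_l+\big[h(\hat V_l)-h(V_l)+\vartheta\Delta_l\big]=r_{l-1}+\vartheta\Delta_{l-1}+w_l\mathbf 1_{l\le j}.$$

The bracket has the sign of $\dot r_l$. Its modulus is at least $|h(\hat V_l)-h(V_l)|$, which is at least $|\Delta_l|$ because $B'\le\lambda\le h'$.

Let $E_l=(\min\{l,j\}-j')\bar W$. Assume inductively that $r_{l-1}$ and $r_{l-1}+\Delta_{l-1}$ lie in $[0,E_{l-1}]$. Then the right-hand side lies in $[0,E_l]$. Hence $\dot r_l<0$ if $r_l>E_l$, and $\dot r_l>0$ if $r_l<0$. Since $r_l(0)=0$, we get $r_l\in[0,E_l]$.

The number $r_l+\Delta_l$ lies between $r_l$ and the left-hand side, so it also lies in $[0,E_l]$. This closes the induction. The bracket has modulus at most $E_l$, which gives the second claim. ∎

*Step 6: The cost of one block.* Lemma 2 allows an error proportional to the block length. The next lemma shows that a block of undisturbed vehicles of comparable length reduces this error to a bounded amount. Let

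$$D(v,v')=h(v')-h(v)-h'(v)(v'-v)\ge0,\qquad\nu_0=\frac1{n_*\bar W}=\min\Big\{\frac1{\bar W},\ \frac{2\mu}{v_{\max}(\lambda+\mu)^2}\Big\}.$$

**Lemma 3.** *Let $j-j'\le2n$ and $j+n\le N$, and suppose that $\hat V_j$ stays in $[M_-,M_+]$. For $0<\nu\le1/\bar W$, put*

$$\varepsilon=4\bar W\sqrt{\frac n{1+\nu\bar Wn}}.$$

*(a) If $D(v,M_+)\ge\frac\nu2(h(v)-h(M_+))^2$ for all $v\in[M_+,v_{\max})$, then $Q_{j+n}\le h(M_+)+2\varepsilon$.*

*(b) If $\nu=\nu_0$, then $V_{j+n}\ge M_--2\varepsilon/\lambda$.*

*Proof.* Let $E=2n\bar W$ and $p_l=X_l-\hat X_l+E$. By Lemma 2, $p_l\in[0,E]$. We have

$$\dot p_l=V_l-\hat V_l,\qquad p_{l-1}-p_l=Q_l-\hat Q_l.$$

By Lemma 1, $\hat V_l$ and $\hat G_l$ stay in $[M_-,M_+]$ for $l>j$. If $2\varepsilon\ge E$, both claims follow from Lemma 2. So assume $2\varepsilon<E$.

Define $\phi(p)=\frac{\varepsilon p}{2E}\big(3-\frac pE\big)$. On $[0,E]$, we have $0\le\phi\le\varepsilon$ and $\frac\varepsilon{2E}\le\phi'<1$. Writing $\phi'$ for $\phi'(p_l)$,

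$$\phi(p_{l-1})-\phi(p_l)=\phi'\,(Q_l-\hat Q_l)-\frac{\varepsilon}{2E^2}(Q_l-\hat Q_l)^2.\tag{12}$$

For $j\le l\le j+n$, put $a_l=(n+2)\varepsilon/(l-j+2)$. Then $a_{j+n}=\varepsilon$. Also $a_j\ge E$, because $\varepsilon\ge4\bar Wn/(n+1)$. For $l>j$,

$$b_l:=a_{l-1}-a_l<\frac{3a_l^2}{2n\varepsilon}=\frac34\cdot\frac\varepsilon{2E}\Big(\frac\nu2+\frac1E\Big)a_l^2.\tag{13}$$

In each part, we show that a barrier can be touched only if

$$b_l\ge\phi'\,D(V_l,\hat V_l)+\frac\varepsilon{2E^2}a_l^2\qquad\text{and}\qquad D(V_l,\hat V_l)\ge\frac\nu2a_l^2.\tag{14}$$

These two inequalities contradict (13).

*(a)* Assume inductively that $h(V_{l-1})\le h(M_+)+a_{l-1}+\phi(p_{l-1})$. For $l-1=j$, this follows from Lemma 2. We claim that

$$Q_l<h(M_+)+a_l+\phi(p_l).$$

Since $h(V_l)\le Q_l$, the claim closes the induction, and for $l=j+n$ it gives (a). It holds at $t=0$. At a first time of equality,

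$$G_l>M_+\ge\hat V_l,\qquad\dot Q_l\ge\phi'\,(V_l-\hat V_l).\tag{15}$$

Suppose $V_{l-1}<V_l$. Then

$$\lambda(G_l-V_l)\le h(G_l)-h(V_l)=S(V_l,V_{l-1})\le\lambda(V_l-V_{l-1}).$$

So $\dot Q_l\le V_l-G_l<V_l-\hat V_l$, and also $\dot Q_l<0$. Since $0<\phi'<1$, this contradicts (15).

Hence $V_l=G_l$ by (11), and

$$a_l\le Q_l-\hat Q_l\le h(V_l)-h(\hat V_l).$$

By (15), the convexity of $h$, the induction hypothesis and (12),

$$\begin{aligned}\phi'\,h'(V_l)(V_l-\hat V_l)&\le h'(V_l)(V_{l-1}-V_l)\le h(V_{l-1})-h(V_l)\\&\le b_l+\phi(p_{l-1})-\phi(p_l)\\&\le b_l+\phi'\,\big(h(V_l)-h(\hat V_l)\big)-\frac\varepsilon{2E^2}a_l^2.\end{aligned}$$

This is the first inequality in (14). The second holds because $\hat V_l\le M_+\le V_l$ gives $D(V_l,\hat V_l)\ge D(V_l,M_+)\ge\frac\nu2a_l^2$.

*(b)* Put $\underline V_l=M_--(a_l+\phi(p_l))/\lambda$. Assume inductively that $V_{l-1}\ge\underline V_{l-1}$. For $l-1=j$, this follows from Lemma 2. We first show that

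$$V_l\le\underline V_l\quad\Longrightarrow\quad V_l=G_l.\tag{16}$$

If $V_l\le\underline V_l$, then

$$a_l\le\lambda(\hat V_l-V_l)\le h(\hat V_l)-h(V_l)\le E.\tag{17}$$

In particular, $a_l\le\lambda v_{\max}$, so $\nu_0a_l/2\le\lambda\mu/(\lambda+\mu)^2\le1/4$. Then (13) gives $b_l<\frac34\cdot\frac54\,\phi'a_l<\phi'a_l$. Furthermore,

$$\lambda(V_l-V_{l-1})\le\lambda(\underline V_l-\underline V_{l-1})=b_l+\phi(p_{l-1})-\phi(p_l).\tag{18}$$

Write $S=S(V_l,V_{l-1})$. By (17), $Q_l-\hat Q_l\le S+h(V_l)-h(\hat V_l)\le S-a_l$. Hence (12) and (18) give

$$\lambda(V_l-V_{l-1})\le b_l+\phi'\,(S-a_l)<S\le\lambda(V_l-V_{l-1})_+.$$

This forces $V_l<V_{l-1}$, and (16) follows from (11).

Next, $G_l>\underline V_l$ at $t=0$. At a first time of equality, $V_l\le G_l=\underline V_l$, so $V_l=G_l$ by (16). At that time $\dot G_l\le\dot{\underline V}_l$, that is,

$$\lambda(V_{l-1}-V_l)\le\phi'\,h'(V_l)(\hat V_l-V_l).$$

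Add this to (18), and use (12) with $Q_l-\hat Q_l\le h(V_l)-h(\hat V_l)\le-a_l$. The result is the first inequality in (14). Since $h''\ge2\mu/v_{\max}$, (17) gives

$$D(V_l,\hat V_l)\ge\frac{\mu a_l^2}{v_{\max}\lambda^2}\ge\frac{\nu_0}2a_l^2,$$

which is the second. Thus $G_l>\underline V_l$ throughout, and (16) gives $V_l>\underline V_l$. This closes the induction, and $l=j+n$ gives (b). ∎

*Step 7: Two choices of $\nu$.* With $c_\mu=\mu v_{\max}^2$,

$$h(v)=(\lambda-\mu)v-\mu v_{\max}+\frac{c_\mu}{v_{\max}-v}.$$

For $v\ge M_+$, put $y=v_{\max}-M_+$ and $y'=v_{\max}-v$. Direct computation gives

$$D(v,M_+)=\frac{c_\mu(y-y')^2}{yy'^2},\qquad0\le h(v)-h(M_+)\le\frac{y-y'}{y'}\Big(\lambda y+\frac{c_\mu}y\Big).$$

So the hypothesis of Lemma 3(a) holds whenever

$$\nu\le\nu_+:=\frac{2c_\mu}{y(\lambda y+c_\mu/y)^2}=\frac{h''(M_+)}{(h'(M_+)+\mu)^2}.$$

The first choice is $\nu=\nu_0\lambda^2/h'(M_+)^2$. It is admissible because $h'\ge\lambda$ and $h''\ge2\mu/v_{\max}$. Using $h^{-1}(h(M_+)+2\varepsilon)\le M_++2\varepsilon/h'(M_+)$ together with Lemma 3(b), we obtain

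$$M_--\frac{8\bar W}\lambda F(n)\le V_{j+n}\le M_++\frac{8\bar W}\lambda F(n),\qquad F(n):=\sqrt{\frac n{1+n/n_*}}.\tag{19}$$

The second choice is $\nu=1/(h(M_+)+L)$. It is admissible because $L\ge\bar W$ and

$$\frac1{\nu_+}\le\frac{\lambda^2y^3}{c_\mu}+\frac{c_\mu}y\le\frac{\lambda^2v_{\max}}\mu+h(M_+)+2\mu v_{\max}\le h(M_+)+L.$$

For this choice, $2\varepsilon\le8\sqrt{\bar W(h(M_+)+L)}$, so

$$\sqrt{Q_{j+n}+L}\le\sqrt{h(M_+)+L}+4\sqrt{\bar W}.\tag{20}$$

*Step 8: Assertion (v).* Fix $i$. Let $J=\lceil\log_2(i+1)\rceil$ and $j_s=(i+1-2^s)_+$ for $s=0,\dots,J$. Then $j_0=i$, $j_1=i-1$ and $j_J=0$. We bound vehicle $j_{s-1}$ of reference platoon $j_s$ for $s=J,J-1,\dots,1$.

For $s=J$, Lemma 1 confines its values $V$ and $G$ to $[\underline v,\bar v]$. To pass from $s+1$ to $s$, apply Lemma 3 with $j'=j_{s+1}$, $j=j_s$ and $n=2^{s-1}$. Indeed, $j-j'\le2n$ and $j+n=j_{s-1}$. The new upper level is $h^{-1}(h(M_+)+2\varepsilon)$, which stays below $v_{\max}$.

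Finally, Lemma 2 with $j'=i-1$ and $j=i$ gives $|v_i-\hat V_i|\le\bar W/\lambda$ and $q_i\le\hat Q_i+\bar W$. Summing (20) over the steps proves (7).

Summing (19) instead gives the offset

$$\frac{\bar W}\lambda\Big(1+8\sum_{s=1}^{J-1}F(2^{s-1})\Big)\le\frac{8\bar W}{\lambda\ln2}\int_0^iF(n)\frac{dn}n=\frac{16\,\bar W\sqrt{n_*}}{\lambda\ln2}\operatorname{arsinh}\sqrt{\frac i{n_*}}.$$

Here we used that $F$ is increasing, that $2^{J-1}\le i$, and that $\int_0^1F(n)\,dn/n\ge1$. Since $16/\ln2<24$, this proves (6). ∎

## Appendix II. Proof of Theorem 2

The constants $C,c,c_0,c_1,\dots$ are positive and independent of $N$ and $W\in(0,W_0]$.

*Step 1: Realizing prescribed trajectories.* For $v\in[0,v_{\max}]$, (A1) gives $\underline u_i<f(v)-\bar d$ and $f(v)+\bar d<\bar u_i$. By compactness, there is $r_0>0$ such that

$$|\varrho-R(f(v))|\le r_0\quad\Longrightarrow\quad\varrho\in(0,1)\ \text{ and }\ |kU(\varrho)-f(v)|\le\bar d/2.$$

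Also, $d_{b,i}\le v_{\max}|v_i-v_{i-1}|/\delta$. Consider smooth trajectories with $0<v_i<v_{\max}$ and

$$\mathcal E_i:=|q_i-H(v_i)|+|v_i-v_{i-1}|+|\dot v_i|\le c_0W.\tag{21}$$

For small $c_0$, they satisfy $|z_i/W-R(f(v_i))|\le r_0$ and $m_i|\dot v_i|\le\bar d/2$. So the input $u_i=kU(z_i/W)$ is unsaturated, and $P_i\equiv W$ solves (4). The trajectories are then the closed-loop solution for

$$d_i:=m_i\dot v_i+f(v_i)-u_i,\qquad|d_i|\le\bar d.$$

In the construction below, we ensure (21). The disturbances so obtained are bounded and $C^1$, and they are as smooth as $\sigma$. To obtain smooth disturbances, mollify them on $[0,T+1]$. Mollification preserves the bound $\bar d$. By continuous dependence, it preserves the absence of saturation on $[0,T]$ and the strict versions of all inequalities claimed, after halving $c$. The parameter $c_0$ is fixed from now on.

*Step 2: One wave.* Count vehicles from the rear by $r=N-i$. The function $\Pi_v(r,t)=vt+H(v)r$ describes the equilibrium at speed $v$. With $y=v_{\max}-v$, we have $0<H'(v)\le Cy^{-2}$ and $|H''(v)|\le Cy^{-3}$.

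Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\tau=H'(v)$, $n\ge1$ and $\Delta>0$. Suppose that

$$|\epsilon|\le c_1\min\{v,y\},\qquad|\epsilon|\,n\le y^3\Delta,\tag{22}$$

where $c_1\le1/2$ is small, and define

$$\Psi=\chi\Big(\frac rn\Big)\,\chi\Big(\frac{t+\tau r}\Delta\Big)\,(\Pi_{v+\epsilon}-\Pi_v).$$

In the coordinates $r$ and $s=t+\tau r$, the last factor is $\epsilon s+\zeta r$. Taylor's theorem and (22) give $|\zeta|\le C\epsilon^2y^{-3}\le C|\epsilon|\Delta/n$. Therefore

$$|\partial_r^a\partial_s^b\Psi|\le C|\epsilon|\,n^{-a}\Delta^{1-b},\qquad a+b\le2.$$

Let the positions be $\Pi_v+\Psi$. The velocity of vehicle $r$ is $v+\Psi_s$, which lies in $[v/2,\,v+y/2]$ for small $c_1$. Its gap is

$$H(v)+\Psi(r+1,s+\tau)-\Psi(r,s)=H(v)+\tau\Psi_s+O\big(|\epsilon|\Delta/n+\tau^2|\epsilon|/\Delta\big).$$

On the other hand, $H(v+\Psi_s)=H(v)+\tau\Psi_s+O(\epsilon^2y^{-3})$. The relative velocity is $O(|\epsilon|/n+\tau|\epsilon|/\Delta)$, and the acceleration is $O(|\epsilon|/\Delta)$. Using $1/n\le\Delta/n+1/\Delta$ and $y\le v_{\max}$, we obtain

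$$\mathcal E\le C|\epsilon|\Big(\frac\Delta n+\frac1{y^4\Delta}\Big).\tag{23}$$

*Step 3: Nested waves.* Fix $v_-\in(0,v_*)$ and a sign. Let $K>4$ be large, and let $\eta=\sqrt{c_2W}$, where $c_2\le1$ is small and may depend on $v_-$. Starting from $v^0=v_*$, put

$$y_j=v_{\max}-v^j,\qquad\epsilon_j=\pm\eta y_j^{3/2},\qquad v^{j+1}=v^j+\epsilon_j,$$

$$n_j=NK^{-j},\qquad\Delta_j=\eta n_jy_j^{-3/2},\qquad\tau_j=H'(v^j).$$

Call $J\ge1$ *admissible* if

$$v^j\ge v_-\quad\text{and}\quad\eta^2y_jn_j\ge1\qquad\text{for }0\le j<J.\tag{24}$$

For small $c_2$, each such $j$ has $n_j\ge1$ and satisfies (22). It defines a wave $\Psi_j$, for which (23) gives

$$\mathcal E\le C\Big(\eta^2+\frac1{y_jn_j}\Big)\le2C\eta^2\le c_0W.$$

The wave $\Psi_j$ is supported in the box $\mathcal B_j=\{|r|\le n_j,\ |t+\tau_jr|\le\Delta_j\}$. Let $j+1<J$, $(r,t)\in\mathcal B_{j+1}$ and $|r'-r|\le1$. Then $|r'|\le n_j/K+1<n_j/2$. We also have $|\tau_{j+1}-\tau_j|\le C\eta y_j^{-3/2}$, and (24) gives $\tau_j\le C\eta\Delta_j$. Thus

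$$|t+\tau_jr'|\le\Delta_{j+1}+|\tau_{j+1}-\tau_j|\,n_{j+1}+\tau_j\le C(K^{-1}+\eta)\Delta_j<\Delta_j/2,$$

once $K$ is large and $c_2$ is small. By induction, the cutoffs of $\Psi_0,\dots,\Psi_j$ all equal 1 near $(r',t)$.

Let $Y=\Pi_{v_*}+\sum_{j<J}\Psi_j$. Given the points $(r,t)$ and $(r+1,t)$, let $j$ be the largest index whose box contains one of them, or $j=0$ if there is none. Near both points the sum telescopes, and $Y=\Pi_{v^j}+\Psi_j$. So the errors of different waves do not add, and (21) holds everywhere.

Set $T=\Delta_0+\tau_0N$ and $x_i(t)=Y(N-i,t-T)$. The leader has constant velocity $v_*$, because all waves vanish at $r=N$. The platoon starts at equilibrium, by the choice of $T$. Near $(0,0)$, we have $Y=\Pi_{v^J}$. Hence, for every admissible $J$, there are disturbances with

$$v_N(T)=v^J.\tag{25}$$

*Step 4: Assertion (i).* Take $v_-=v_*/2$, and put

$$c_3=\frac{\min\{v_*,y_0\}}{2v_{\max}^{3/2}},\qquad\omega=\frac{N\eta^2y_0}2.$$

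Decrease $c_2$ so that $\eta\le c_3$. For $j\le c_3/\eta$, we have $v^j\ge v_*/2$ and $y_j\ge y_0/2$.

If $\omega\ge1$, then $J=\min\{\lfloor c_3/\eta\rfloor,\ 1+\lfloor\log_K\omega\rfloor\}$ is admissible. By (25),

$$\pm(v_N(T)-v_*)\ge\eta J(y_0/2)^{3/2}\ge c\min\{1,\ \eta\operatorname{arsinh}(\eta\sqrt N)\}.$$

If $\omega<1$, use a single wave with

$$n=N,\qquad\Delta=\sqrt N,\qquad\epsilon=\pm c_4\eta^2\sqrt N,\qquad c_4=\min\{1,y_0^4/2\}.$$

For small $c_2$, (22) holds, and (23) gives $\mathcal E\le C\eta^2\le c_0W$. With $T=\Delta+\tau_0N$, the deviation at time $T$ is $|\epsilon|\ge c_4\eta\operatorname{arsinh}(\eta\sqrt N)$.

By concavity, $\eta\operatorname{arsinh}(\eta\sqrt N)\ge c_2\sqrt W\operatorname{arsinh}\sqrt{NW}$. This proves (i).

*Step 5: Assertions (ii) and (iii).* For (ii), take the plus sign and $v_-=v_*/2$. Then $y_{j+1}=y_j(1-\eta\sqrt{y_j})$. Since $\eta\sqrt{y_j}\le1/2$,

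$$\eta/2\le y_{j+1}^{-1/2}-y_j^{-1/2}\le\eta.$$

Let $J=\lfloor\frac12\log_KN\rfloor$. For $j<J$,

$$\eta^2y_jn_j\ge\frac{\eta^2\sqrt N}{(y_0^{-1/2}+\eta J)^2},$$

so $J$ is admissible for large $N$. Then $1/y_J\ge\eta^2J^2/4\ge cW\ln^2N$, and $q_N(T)>h(v^J)\ge\mu v_*^2/y_J$. This proves (ii).

For (iii), take the minus sign and the given $v_-$. Each step lowers the velocity by at least $\eta y_0^{3/2}$. So there is a first $J$ with $v^J<v_-$, and it does not depend on $N$. This $J$ is admissible for all large $N$, and (25) completes the proof. ∎
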